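\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{remark}[prop]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\large\bf Sharp minimax bounds for least squares type estimators for\\
discretely observed fractional Ornstein-Uhlenbeck processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} Let $dX_t=-\theta X_tdt+dB_t$, where $\theta>0$ is unknown and $B$ is a fractional Brownian motion with known Hurst parameter $H\in(\frac12,1)$. The process is observed with step $\Delta_n\to0$ up to time $T_n=n\Delta_n\to\infty$, with $\log\log n=o(\log T_n)$. A least squares fit with $k_n$ lags uses only the sample autocovariances up to lag $k_n$ and the first and last $k_n$ observations. For bounded $k_n\Delta_n$ we determine, with its exact constant, the local asymptotic minimax risk over all measurable functions of these quantities. When $k_n\Delta_n\to0$ there are three regimes. For $H<\frac34$ the variance of the least squares estimator can be divided by $4H^2$ and by no more. For $H=\frac34$ the rate $\sqrt{T_n}$ is impossible, and we find the exact logarithmic loss. For $H>\frac34$ this rate is possible again: the quadratic variation attains the optimal variance and, with the exact normalization, satisfies a Berry-Ess\'een bound of order $T_n^{-1/2}$.\\

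\noindent{\bf Key words:} fractional Ornstein-Uhlenbeck processes, high-frequency data, least squares, sample autocovariances, minimax lower bound, Malliavin calculus, Hankel transform.}

\section{Introduction}

Let $X=(X_t,t\ge0)$ be the solution of
\begin{equation}\label{OU}
X_0=x_0;\qquad dX_t=-\theta X_t\,dt+dB_t,\quad t\ge0.
\end{equation}
Here $x_0\in\R$, $B$ is a standard fractional Brownian motion with known Hurst parameter $H\in(\frac12,1)$, and $\theta>0$ is to be estimated from the values of $X$ at $t_i=i\Delta_n$, $i=0,\dots,n$. We write $T_n=n\Delta_n$.

Es-Sebaiy \cite{E} studied the least squares estimator (LSE) built from Skorohod integrals. Once these integrals are evaluated, it reads
\begin{equation}\label{LSE}
\widehat\theta_n=\frac{-\sum_{i=1}^nX_{t_{i-1}}(X_{t_i}-X_{t_{i-1}})+\sum_{i=1}^nE_\theta[X_{t_{i-1}}(B_{t_i}-B_{t_{i-1}})]}{\Delta_n\sum_{i=1}^nX_{t_{i-1}}^2}.
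\end{equation}
For $H<\frac34$, and under conditions on $\Delta_n$, he proved Berry-Ess\'een bounds and the convergence of $\sqrt{T_n}(\widehat\theta_n-\theta)$ to $\mathcal N(0,\sigma_H^2)$. By the reflection formula for the Gamma function, his variance is
\[
\sigma_H^2=2\theta\,\frac{(4H-1)\sin^2\pi H}{|\cos2\pi H|}.
\]
We ask how far the variance $\sigma_H^2$ and the restriction $H<\frac34$ can be improved by any procedure that uses the same sums, or similar sums with more lags. For $k\ge1$ put
\begin{equation}\label{stat}
S_j=\sum_{i=0}^{n-j}X_{t_i}X_{t_{i+j}},\qquad
\mathbf S_{n,k}=\big(S_0,\dots,S_k;\ X_{t_0},\dots,X_{t_{k-1}};\ X_{t_{n-k+1}},\dots,X_{t_n}\big).
\end{equation}
The data enter (\ref{LSE}) only through $\mathbf S_{n,1}$. The formula also contains $\theta$, but the statistics obtained from it by solving a fixed point equation, or by inserting the moment estimator below, are functions of $\mathbf S_{n,1}$. Likewise, autoregressive least squares, Yule-Walker and variogram estimators with at most $k$ lags, and all their transformations, are functions of $\mathbf S_{n,k}$.

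For continuous observations, the maximum likelihood estimator is efficient, with asymptotic variance $2\theta$ \cite{KL,BK}. Hu and Nualart \cite{HN} showed that, for $H<\frac34$, the LSE has variance $\sigma_H^2$ and the moment estimator based on $\int_0^TX_t^2dt$ has variance $\sigma_H^2/(4H^2)$. By Hu, Nualart and Zhou \cite{HNZ}, the rate of both estimators drops to $\sqrt{T/\log T}$ at $H=\frac34$, and to $T^{2-2H}$, with a Rosenblatt limit, for $H>\frac34$. Berry-Ess\'een bounds and asymptotic expansions are given in \cite{CKL,TY}.

For high-frequency observations, Berry-Ess\'een bounds for the moment estimator were obtained in \cite{DEKN} and sharpened by Es-Sebaiy and Chen \cite{EC}. These works analyze a given estimator. Bounds for classes of estimators based on sample autocovariances go back to Porat and Friedlander \cite{PF} and Kakizawa and Taniguchi \cite{KT}, who treat short-memory sequences with a fixed step and a fixed number of lags. For long-memory sequences with a fixed step, Hosking \cite{Ho} observed that differences of sample autocovariances remain asymptotically normal. We know of no lower bound for arbitrary functions of (\ref{stat}) when the step vanishes and the number of lags may grow like $1/\Delta_n$.

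Our results are as follows. Assume that $\Delta_n\to0$, $T_n\to\infty$, $\log\log n=o(\log T_n)$, and that $k_n\Delta_n$ is bounded. The third condition holds for all the sampling schemes in the central limit theorem of \cite{E}. Theorem \ref{main} shows that the local minimax mean squared error over all measurable functions of $\mathbf S_{n,k_n}$ is asymptotically $v_n/T_n$, with $v_n$ explicit. If $k_n\Delta_n\to0$, in particular if $k_n=1$, then
\begin{equation}\label{three}
v_n\sim\begin{cases}
\dfrac{\sigma_H^2}{4H^2},&\frac12<H<\frac34,\\[3mm]
\dfrac{16\,\theta}{\pi}\left(\dfrac9{\log T_n}+\dfrac1{|\log(k_n\Delta_n)|}\right)^{-1},&H=\frac34,\\[4mm]
\dfrac{\theta\,(5-4H)\sin^2\pi H}{2(1-H)^2\cos2\pi H},&\frac34<H<1.
\end{cases}
\end{equation}
Thus the restriction $H<\frac34$ can be weakened to $H\neq\frac34$, and no further. If $k_n\Delta_n\to L\in(0,\infty)$, then $v_n\to2\theta/e_H(\theta L)$, where $e_H<1$ is expressed through Bessel functions and $1-e_H(L)$ decays exactly like $1/L$. For $H>\frac34$, Theorem \ref{BE} gives a Berry-Ess\'een bound of order $T_n^{-1/2}$ for a suitably normalized function of $\mathbf S_{n,1}$ with the variance in (\ref{three}).

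The main difficulty is the lower bound. The dimension of $\mathbf S_{n,k_n}$ may exceed every power of $T_n$, and $S_0$ need not be asymptotically normal, so we do not pass to a Gaussian limit. We show instead that the part of the score which is uncorrelated with the autocovariances is close to the divergence of a vector field tangent to the level sets of the statistic. Such a divergence has conditional mean zero. The idea of handling scores through conditional expectations of divergences comes from Malliavin calculus, see Gobet \cite{G}.

Section 2 collects the tools. Section 3 contains the results and their proofs.

\section{Preliminaries}

We often write $\Delta,T,k$ for $\Delta_n,T_n,k_n$. Fix $\theta_0>0$. The notation $a\lesssim b$ means $a\le Cb$ for large $n$, with $C$ independent of $n$ and of $\theta\in[\theta_0/2,2\theta_0]$. For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$, $\langle\cdot,\cdot\rangle_F$ are the Frobenius norm and inner product. We write $\|\cdot\|_2$ for the norm of $L^2(\R)$ and $\widehat h(\lambda)=\int e^{-i\lambda t}h(t)dt$.

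Extend $B$ to $\R$ and let $Z_t=\int_{-\infty}^te^{-\theta(t-s)}dB_s$. Then
\begin{equation}\label{XZ}
X_t=Z_t+e^{-\theta t}(x_0-Z_0).
\end{equation}
By \cite{CKM}, $Z$ is stationary with covariance $r(t)=\int_\R e^{i\lambda t}f(\lambda)d\lambda$, where
\begin{equation}\label{spec}
f(\lambda)=\frac{c_H|\lambda|^{1-2H}}{\theta^2+\lambda^2},\quad c_H=\frac{\Gamma(2H+1)\sin\pi H}{2\pi},\quad
r(t)\underset{t\to\infty}{\sim}\frac{H(2H-1)}{\theta^2}t^{2H-2}.
\end{equation}
The derivative of $f$ in $\theta$ is $\dot f=-2\theta f/(\theta^2+\lambda^2)$. For $x>0$ put $f_{[x]}(\lambda)=f(|\lambda|\vee x)\le f(\lambda)$, and let $w=f_{[1]}$. Note that $\int|\dot f|/w\lesssim1$. Since $f$ decreases on $(0,\infty)$ and $f(\lambda)\le s^3f(s\lambda)$ for $s\ge1$,
\begin{equation}\label{slow}
f_{[x]}(\lambda)\le(1+|u|/x)^3f_{[x]}(\lambda+u).
\end{equation}
This remains true on $\TT=[-\pi/\Delta,\pi/\Delta]$ with addition modulo $2\pi/\Delta$. On $\TT$, the periodization $f_\Delta=\sum_{m\in\mathbb Z}f(\cdot+2\pi m/\Delta)$ satisfies
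\begin{equation}\label{alias}
0\le f_\Delta-f\lesssim\Delta^{1+2H},\qquad f_\Delta\lesssim f.
\end{equation}
With $\mathbf v_\lambda=(e^{i\lambda t_j})_{0\le j\le n}$, the covariance matrix of $\mathbf Z=(Z_{t_j})_{0\le j\le n}$ is
\[
\Sigma=\int_\R\mathbf v_\lambda\mathbf v_\lambda^*f(\lambda)d\lambda=\int_\TT\mathbf v_\lambda\mathbf v_\lambda^*f_\Delta(\lambda)d\lambda.
\]
If $h$ is a Schwartz function and $\mathbf h=(h(t_j))_j$, then $y^*\mathbf h=\frac1{2\pi}\int\widehat h(\lambda)\,y^*\mathbf v_\lambda\,d\lambda$ for every vector $y$. The Cauchy-Schwarz inequality gives
\begin{equation}\label{CM}
|\Sigma^{-1/2}\mathbf h|^2\le\frac1{4\pi^2}\int_\R\frac{|\widehat h|^2}{f}.
\end{equation}

Let $\zeta$ be a standard Gaussian vector in $\R^d$. Let $u:\R^d\to\R^d$ be locally Lipschitz, with $u$ and $\nabla u$ of polynomial growth. Its Gaussian divergence is $\delta(u)=\langle\zeta,u(\zeta)\rangle-\operatorname{div}u(\zeta)$. For smooth $F$ with $F$ and $\nabla F$ of polynomial growth, we have (see \cite[Section 1.3]{N})
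\begin{equation}\label{div}
E[F\delta(u)]=E\langle\nabla F,u\rangle,\qquad E\delta(u)^2\le E|u|^2+E\|\nabla u\|_F^2.
\end{equation}
In particular, $\delta(A\zeta)=\zeta^\top A\zeta-\tr A$ has variance at most $2\|A\|_F^2$. We also use the equivalence of $L^p$ norms on Gaussian polynomials of degree two. By \cite[Theorem 4.1.1]{T}, a $d_1\times d_2$ matrix $M$ with centered jointly Gaussian entries satisfies
\begin{equation}\label{tropp}
E\|M\|^2\le2\big(1+\log(d_1+d_2)\big)\max\big(\|EMM^\top\|,\|EM^\top M\|\big).
\end{equation}

For $\nu>-1$, the Hankel transform $\mathscr Hu(t)=\int_0^\infty\sqrt{\lambda t}\,J_\nu(\lambda t)u(\lambda)d\lambda$ extends from $L^1\cap L^2$ to a unitary involution of $L^2(0,\infty)$, see \cite{BS}. We use the standard asymptotics and connection formulas of Bessel functions, and the following integrals, valid for $\nu>-1$ (see \cite{W}):
\begin{equation}\label{bessel}
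\int_0^\infty tK_\nu(t)J_\nu(\lambda t)dt=\frac{\lambda^\nu}{1+\lambda^2},\qquad
\int_0^\infty\frac{J_{\nu+1}(x)}{\sqrt x}dx=\frac{\Gamma(\frac\nu2+\frac34)}{\sqrt2\,\Gamma(\frac\nu2+\frac54)}.
\end{equation}

\section{Minimax behavior of least squares type estimators}

Put $\nu=\frac12-2H$ if $H<\frac34$, and $\nu=\frac52-2H$ if $H\ge\frac34$. Then $-1<\nu\le1$, with $\nu=1$ only for $H=\frac34$. Let $q(\lambda)=(1+\lambda^2)^{-1}$, $\psi=\mathscr Hq$ and $\omega(t)=\sqrt t\,K_\nu(t)$. For $L>0$ define
\begin{equation}\label{eH}
e_H(L)=\frac4\pi\left[\int_0^L\psi^2+\frac{\big(\int_L^\infty\psi\,\omega\big)^2}{\int_L^\infty\omega^2}\right].
\end{equation}
Let $\mathcal B_L$ be the space of functions $g(\lambda)=\int_{[0,L]}\cos(\lambda s)\mu(ds)$, where $\mu$ is a finite signed measure. The first lemma identifies (\ref{eH}) as the value of an extremal problem. The use of Bessel functions for band-limited functions with a power weight is classical; see \cite{DZ} for fractional Brownian motion.

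\begin{lemma}\label{extremal}
For every $L>0$,
\[
\sup\left\{\frac{(\int g\dot f)^2}{4\pi\|gf\|_2^2}:\ g\in\mathcal B_L,\ 0<\|gf\|_2<\infty\right\}=\frac{e_H(\theta L)}{2\theta}.
\]
\end{lemma}

\begin{proof}
By scaling we may take $\theta=1$, so that $\dot f=-2qf$. The supremum is then $2/\pi$ times the squared norm of the projection of $q$ on the closure of $\mathcal V=\{gf:g\in\mathcal B_L\}\cap L^2(0,\infty)$. It suffices to show that
\begin{equation}\label{closure}
\overline{\mathscr H\mathcal V}=L^2(0,L)\oplus\R\,\omega1_{(L,\infty)}.
\end{equation}
If $H\ge\frac34$, then $gf\in L^2$ if and only if $g(0)=0$. So every element of $\mathcal V$ has the form $c_H\lambda^{\nu+1/2}h(\lambda)q(\lambda)$ with $h$ even and entire: $h=g$ if $H<\frac34$, and $h=g/\lambda^2$ otherwise. For $t>L$,
\[
\int_0^\infty\lambda^{\nu+1}J_\nu(\lambda t)\frac{h(\lambda)}{1+\lambda^2}d\lambda
=\frac12\int_{\R+i0}\lambda^{\nu+1}H^{(1)}_\nu(\lambda t)\frac{h(\lambda)}{1+\lambda^2}d\lambda=h(i)K_\nu(t).
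\]
Here we closed the contour in the upper half-plane. This is allowed because the integrand is $O(|\lambda|^{-1-2H})$ at infinity and $O(|\lambda|^{\nu+1-|\nu|})$ at zero. This proves the inclusion $\subset$ in (\ref{closure}).

Conversely, if $\varphi\in C_c^\infty(0,L)$, then $\mathscr H\varphi=\lambda^{\nu+1/2}h_1(\lambda)$, with $h_1$ even, entire and of exponential type at most $L$. Integration by parts with Bessel's equation shows that $h_1$ decreases rapidly on $\R$. By the Paley-Wiener theorem, $(1+\lambda^2)h_1$ and $\lambda^2(1+\lambda^2)h_1$ belong to $\mathcal B_L$. Hence $\mathscr H\varphi\in\mathcal V$. Finally, $g=1-\cos L\lambda$ has $h(i)\ne0$, which supplies the remaining direction.
\end{proof}

\begin{lemma}\label{values}
The function $e_H$ is continuous and nondecreasing, with values in $(0,1)$. If $H\ne\frac34$, its limit at zero is
\[
e_H(0)=\frac{4H^2|\cos2\pi H|}{(4H-1)\sin^2\pi H}\quad(H<\tfrac34),\qquad
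e_H(0)=\frac{4(1-H)^2\cos2\pi H}{(5-4H)\sin^2\pi H}\quad(H>\tfrac34).
\]
Moreover,
\[
e_{3/4}(L)\underset{L\to0}{\sim}\frac{\pi}{8\log(1/L)},\qquad
1-e_H(L)\underset{L\to\infty}{\sim}\frac8{\pi L}\,\frac{\Gamma(\frac\nu2+\frac34)^2}{\Gamma(\frac\nu2+\frac14)^2}.
\]
\end{lemma}

\begin{proof}
Continuity follows from (\ref{eH}). Monotonicity and positivity follow from Lemma \ref{extremal}, the latter with $g=1-\cos L\lambda$. If $|\nu|<1$, then $\omega\in L^2(0,\infty)$ and $\mathscr H\omega=\lambda^{\nu+1/2}q$ by (\ref{bessel}). Therefore
\begin{equation}\label{e0}
e_H(0)=\frac4\pi\,\frac{\big(\int_0^\infty\lambda^{\nu+1/2}q^2\big)^2}{\int_0^\infty\lambda^{2\nu+1}q^2}.
\end{equation}
The stated values follow from $\int_0^\infty\lambda^pq^2=\pi(1-p)/(4\cos\frac{\pi p}2)$, for $p\in(-1,3)\setminus\{1\}$.

If $\nu=1$, then $|\psi(t)|\le C\sqrt t$ and $\int_L^\infty\omega^2\sim\log(1/L)$. By Fubini's theorem and (\ref{bessel}), $\int_0^\infty\psi\omega=\int_0^\infty\lambda^{3/2}q^2=\pi\sqrt2/8$. This gives the behavior of $e_{3/4}$ at zero.

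Since $(x^{\nu+1}J_{\nu+1})'=x^{\nu+1}J_\nu$, an integration by parts yields
\[
t\psi(t)=\int_0^\infty\frac{J_{\nu+1}(x)}{\sqrt x}\,b(x/t)\,dx,\qquad b(y)=(\nu+\tfrac12)q(y)-yq'(y).
\]
As $b'$ is integrable, Abel summation and (\ref{bessel}) give $t\psi(t)\to\sqrt2\,\Gamma(\frac\nu2+\frac34)/\Gamma(\frac\nu2+\frac14)\neq0$. Also $\int_0^\infty\psi^2=\pi/4$ and $\omega(t)\sim\sqrt{\pi/2}\,e^{-t}$. Hence $1-e_H(L)=\frac4\pi\int_L^\infty\psi^2+O(L^{-2})$. This proves the last equivalence and, by monotonicity, that $e_H<1$.
\end{proof}

In the next two subsections we assume that $k_n\ge1$ and
\begin{equation}\label{A}
\Delta_n\to0,\qquad T_n\to\infty,\qquad\log\log n=o(\log T_n),\qquad L_n:=k_n\Delta_n=O(1).
\end{equation}
We set
\begin{equation}\label{en}
e_n(\theta)=e_H(\theta L_n)+\frac{9\pi}{8\log T_n}1_{\{H=3/4\}}.
\end{equation}
By Lemma \ref{values}, $e_n(\theta_n)/e_n(\theta_0)\to1$ whenever $\theta_n\to\theta_0$. Also $e_n\gtrsim1$ if $H\ne\frac34$, and $e_n\gtrsim1/\log T_n$ if $H=\frac34$.

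\subsection{Information carried by the sample autocovariances}

We begin with two lemmas on a standard Gaussian vector $\zeta$ in $\R^d$. Let $A_0,\dots,A_k$, with $1\le k<d$, be real $d\times d$ matrices, not necessarily symmetric. Assume that they are orthonormal for $\langle\cdot,\cdot\rangle_F$ and that
\begin{equation}\label{rho}
\Big\|\sum_{j=1}^kA_j^\top A_j\Big\|\le\rho,\qquad\Big\|\sum_{j=1}^kA_jA_j^\top\Big\|\le\rho,\qquad\rho\le1.
\end{equation}
The matrix $A_0$ is left out because it will carry the non-Gaussian direction. If it is included, both sums have norm at most $2$. Let $Q(z)$ be the matrix with columns $A_0z,\dots,A_kz$, let $G=Q^\top Q$, and let $\sigma(z)$ be the smallest singular value of $Q(z)$. Write $A_c=\sum_jc_jA_j$. In both lemmas $C$ is an absolute constant.

\begin{lemma}\label{field}
Let $R$ be a matrix orthogonal to $A_0,\dots,A_k$, and put $\eta^2=\sum_{j=0}^k(\|A_jR\|_F^2+\|A_j^\top R\|_F^2)$. For $s\in(0,\frac14]$ there is a vector field $u$, to which (\ref{div}) applies, with the following properties. For every $z$, the vector $u(z)$ belongs to the span of $Rz,A_0z,\dots,A_kz$ and is orthogonal to $A_0z,\dots,A_kz$. Moreover,
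\[
\|\delta(R\zeta)-\delta(u)\|_{L^2(\Omega)}\le C\|R\|_F\,P(\sigma(\zeta)<2s)^{1/4}+Cs^{-2}\eta.
\]
\end{lemma}

\begin{proof}
Put $b(z)=Q(z)^\top Rz$. On $\{\sigma>0\}$ let $c=G^{-1}b$ and $y=Qc$, so that $y$ is the projection of $Rz$ on the columns of $Q$. Let $\phi=\min\{1,(\sigma/s-1)_+\}$ and $u=\phi\,(Rz-y)$, with $u=0$ where $\sigma=0$. The geometric properties are clear, and the growth conditions follow from the bounds below. We have
\[
\delta(R\zeta)-\delta(u)=(1-\phi)\delta(R\zeta)+\langle\nabla\phi,R\zeta\rangle+\delta(\phi y).
\]
By H\"older's inequality, the first term has norm at most $C\|R\|_FP(\sigma<2s)^{1/4}$.

Next, $|\sigma(z+h)-\sigma(z)|\le\|Q(h)\|_F\le\sqrt2|h|$. So $|\nabla\phi|\le\sqrt2/s$, and the second term is at most $\|Q(R\zeta)\|_F/s$ in absolute value. Its norm is at most $\eta/s$.

For the third term, $b_j(\zeta)=\zeta^\top A_j^\top R\zeta$ is centered, because $\langle A_j,R\rangle_F=0$. Hence $E|b|^2\le2\eta^2$ and $E\|\nabla b\|_F^2\le4\eta^2$. On $\{\sigma\ge s\}$ we have $\|QG^{-1}\|\le1/s$, $|c|\le|b|/s^2$ and $|y|\le|b|/s$. Differentiating in a direction $h$ gives
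\[
\partial_hy=(I-QG^{-1}Q^\top)A_ch+QG^{-1}\big(\partial_hb-Q(h)^\top y\big).
\]
Here $\|A_c\|_F=|c|$, and the linear map $h\mapsto Q(h)^\top y$ has squared Frobenius norm $\sum_j|A_j^\top y|^2\le2|y|^2$. Thus $\|\nabla y\|_F\le|c|+s^{-1}(\|\nabla b\|_F+\sqrt2|y|)$. By (\ref{div}), $\|\delta(\phi y)\|_{L^2(\Omega)}\le Cs^{-2}\eta$.
\end{proof}

\begin{lemma}\label{sing}
For $s\in(0,\frac14]$,
\[
P(\sigma(\zeta)<2s)\le(5es^2)^{1/(2\|A_0\|^2)}+Cs^{-4}\rho\log^2d.
\]
\end{lemma}

\begin{proof}
Let $Q_1$ consist of the columns $1,\dots,k$ of $Q$. Put $G_1=Q_1^\top Q_1$ and $\gamma=(G_{0j})_{j\ge1}$. Then
\[
\sigma^2\ge\min(G_{00},1)-|\gamma|-\|G_1-I\|.
\]
The variable $G_{00}$ is distributed as $\sum\mu_i\zeta_i^2$, with $\sum\mu_i=1$ and $0\le\mu_i\le\mu:=\|A_0\|^2$. By concavity of the logarithm, $Ee^{-tG_{00}}\le(1+2t\mu)^{-1/(2\mu)}$. The choice $t=1/(2\mu x)$ gives $P(G_{00}<x)\le(ex)^{1/(2\mu)}$, which we use with $x=5s^2$. Also $E|\gamma|^2\le2\sum_{j\ge1}\|A_j^\top A_0\|_F^2\le2\rho$. By Markov's inequality, it remains to prove $E\|G_1-I\|^2\le C\rho\log^2d$.

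Let $\xi,\xi'$ be independent copies of $\zeta$, and let $M=Q_1(\xi)^\top Q_1(\xi')$. The difference of the values of $G_1$ at the independent vectors $(\xi\pm\xi')/\sqrt2$ is $M+M^\top$. Since $EG_1=I$, Jensen's inequality gives $E\|G_1-I\|^2\le4E\|M\|^2$. Given $\xi$, the matrix $M$ is centered Gaussian, and
\[
\|E[MM^\top|\xi]\|\le\rho\|Q_1(\xi)\|^2,\qquad\|E[M^\top M|\xi]\|=\|Q_2(\xi)\|^2,
\]
where $Q_2(\xi):\R^k\to\R^{kd}$ is the map $c\mapsto(A_c^\top A_j\xi)_{1\le j\le k}$. By (\ref{rho}), $E|Q_2c|^2\le\rho|c|^2$ and, for $y=(y_1,\dots,y_k)\in\R^{kd}$,
\[
E|Q_2^\top y|^2=\sum_{l=1}^k\Big|\sum_{j=1}^kA_j^\top A_ly_j\Big|^2\le\rho\sum_{j,l=1}^k|A_ly_j|^2\le\rho^2|y|^2.
\]
So (\ref{tropp}) gives $E\|Q_2\|^2\le C\rho\log d$. Since $EQ_1^\top Q_1=I$ and $\|EQ_1Q_1^\top\|\le\rho$, it also gives $E\|Q_1\|^2\le C\log d$. Applying (\ref{tropp}) to $M$ conditionally on $\xi$ finishes the proof.
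\end{proof}

We now return to the stationary vector $\mathbf Z$. Let $\ell=\sqrt T$ and $\mathcal E=\{j:t_j\le\ell\text{ or }t_j\ge T-\ell\}$. Let $\mathcal G$ be the $\sigma$-field generated by $(Z_{t_j})_{j\in\mathcal E}$ and by the sums $S_0,\dots,S_k$ computed from $\mathbf Z$. If $\mathbf Z=\Sigma^{1/2}\zeta$, the score of $\mathbf Z$ is
\[
\mathscr L_\theta=\tfrac12\delta(\Lambda\zeta),\qquad\Lambda=\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2},\qquad\dot\Sigma=\partial_\theta\Sigma.
\]

\begin{prop}\label{info}
Assume (\ref{A}). Uniformly in $\theta\in[\theta_0/2,2\theta_0]$,
\[
E_\theta\Big[\big(E_\theta[\mathscr L_\theta|\mathcal G]\big)^2\Big]\le(1+o(1))\,\frac{T_n\,e_n(\theta)}{2\theta}.
\]
\end{prop}

\begin{proof}
Let $\Pi$ be the orthogonal projection on $\{z:(\Sigma^{1/2}z)_j=0\text{ for all }j\in\mathcal E\}$. Then $\Pi\Sigma^{1/2}x$ does not depend on the coordinates of $x$ in $\mathcal E$, whereas $(I-\Pi)\Sigma^{-1/2}x$ depends only on them.

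Let $\mathcal P$ be the space of functions $g(\lambda)=\sum_{|j|\le k}a_je^{ij\Delta\lambda}$ with $a_j=a_{-j}\in\R$, and let $\mathcal P_0=\{g\in\mathcal P:g(0)=0\}$. Let $\mathsf T(g)=(a_{i-j})_{0\le i,j\le n}$, where $a_j=0$ for $|j|>k$. Choose a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[\ell,T-\ell]$ and vanishes outside $[\ell-1,T-\ell+1]$, with derivatives bounded uniformly in $n$. With $D=\operatorname{diag}(\chi(t_j))$, define
\[
\widetilde A(g)=\Delta\,\Sigma^{1/2}D\,\mathsf T(g)\Sigma^{1/2},\qquad
A(g)=\Pi\widetilde A(g)=\Delta\,\Pi\Sigma^{1/2}\mathsf T(g)\Sigma^{1/2}.
\]
For large $n$ we have $D\,\mathsf T(g)\mathbf v_\lambda=g(\lambda)D\mathbf v_\lambda$. Fix $\alpha\in(0,1)$; the implied constants below may depend on $\alpha$.

\medskip\noindent{\it Step 1: the ends of the sample.}
Since $0\le-\dot f\le2f/\theta$, we have $0\le-\Lambda\le(2/\theta)I$. Let $\chi_1\in C_c^\infty(\R)$ equal $1$ on $[0,\ell]\cup[T-\ell,T]$, with $\|\chi_1\|_2^2+\|\chi_1''\|_2^2\lesssim\ell$. Apply (\ref{CM}) and (\ref{slow}) to $h(t)=\chi_1(t)e^{i\lambda t}$. This gives $|(I-\Pi)\Sigma^{-1/2}\mathbf v_\lambda|^2\lesssim\ell/w(\lambda)$. Integrating against $|\dot f|$, we get $-\tr((I-\Pi)\Lambda)\lesssim\ell$. The same argument on $[0,T]$ gives $-\tr\Lambda\lesssim T$. Hence
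\begin{equation}\label{Lam}
\|\Lambda\|\lesssim1,\qquad\|\Lambda\|_F^2\lesssim T,\qquad\|(I-\Pi)\Lambda\|_F^2\lesssim\ell.
\end{equation}

\medskip\noindent{\it Step 2: Frobenius norms.}
We have $\|A(g)\|_F^2=\int_\R g^2f\kappa$ and $\|\widetilde A(g)\|_F^2=\int_\R g^2f\widetilde\kappa$, with the periodic functions
\[
\kappa(\lambda)=|\Delta\Pi\Sigma^{1/2}\mathbf v_\lambda|^2\le\widetilde\kappa(\lambda)=|\Delta\Sigma^{1/2}D\mathbf v_\lambda|^2.
\]
Choose a real $\varphi\in C_c^\infty(0,1)$ with $(\int\varphi)^2>(1-\alpha)\int\varphi^2$, and put $h(t)=\varphi(t/T)e^{i\lambda t}$. For large $n$, $\Sigma^{-1/2}\mathbf h$ is in the range of $\Pi$. By the Cauchy-Schwarz inequality, (\ref{CM}) and (\ref{slow}), for every $m\ge1$,
\[
\Big(\Delta\sum_j\varphi(t_j/T)\Big)^2\le\kappa(\lambda)|\Sigma^{-1/2}\mathbf h|^2
\le\frac{T\kappa(\lambda)}{4\pi^2f_{[m/T]}(\lambda)}\int|\widehat\varphi(u)|^2\Big(1+\frac{|u|}m\Big)^3du.
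\]
Fix $m$ large enough and write $\bar f=f_{[m/T]}$. Then $\kappa\ge(1-\alpha)2\pi T\bar f$ on $\R$ for large $n$.

For the upper bound let $\beta(u)=\Delta\sum_j\chi(t_j)e^{iut_j}$. Summation by parts gives
\begin{equation}\label{beta}
|\beta(u)|\lesssim\min(T,|u|^{-1})(1+|u|)^{-3},\qquad u\in\TT.
\end{equation}
We have $\widetilde\kappa(\lambda)=\int_\TT|\beta(\lambda-\mu)|^2f_\Delta(\mu)d\mu$. Let $\lambda\in\TT$ and $x=|\lambda|\vee(m/T)$. The region $|\mu|\ge x/2$ contributes $\lesssim Tf(x)$. The region $|\mu|<x/2$ contributes $\lesssim x^{-2}(1+x)^{-6}\min(x^{2-2H},1)\lesssim Tf(x)$. So $\widetilde\kappa\lesssim T\bar f$ on $\TT$. Define a norm on $\mathcal P$ by $[g]^2=\int_\R g^2f\bar f$. Periodicity and (\ref{alias}) now give
\begin{equation}\label{norms}
(1-\alpha)2\pi T[g]^2\le\|A(g)\|_F^2\le\|\widetilde A(g)\|_F^2\lesssim T[g]^2.
\end{equation}
Moreover, $\langle\Lambda,\widetilde A(g)\rangle_F=\beta(0)\int g\dot f$ and $0\le\beta(0)\le T$. With (\ref{Lam}) this yields
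\begin{equation}\label{pair}
|\langle\Lambda,A(g)\rangle_F|\le T\Big|\int g\dot f\Big|+C\sqrt{\ell T}\,[g].
\end{equation}

\medskip\noindent{\it Step 3: the linear part of the information.}
Fix a Schwartz function $\varphi_1$ whose Fourier transform equals $1$ on $[-\sup L_n,\sup L_n]$. Then $g=g*\varphi_1$ for $g\in\mathcal P$. By the Cauchy-Schwarz inequality and (\ref{slow}),
\begin{equation}\label{point}
|g(\lambda)|+|g''(\lambda)|\lesssim\|gw\|_2/w(\lambda)\le[g]/w(\lambda).
\end{equation}
In particular $|\int g\dot f|\lesssim[g]$. For $p\in\mathcal P_0$, which is even, we deduce
\begin{equation}\label{point0}
|p(\lambda)|\lesssim\min(1,\lambda^2)\frac{[p]}{w(\lambda)},\qquad\int|p|f\bar f\lesssim[p].
\end{equation}
The second bound uses the first on $[-1,1]$ and the Cauchy-Schwarz inequality elsewhere. For the constant function, (\ref{spec}) gives
\begin{equation}\label{one}
[1]^2\asymp1\ \ (H<\tfrac34),\qquad[1]^2\sim2c_H^2\theta^{-4}\log T\ \ (H=\tfrac34),\qquad[1]^2\asymp T^{4H-3}\ \ (H>\tfrac34).
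\end{equation}
We claim that
\begin{equation}\label{linear}
\sup_{g\in\mathcal P\setminus\{0\}}\frac{(\int g\dot f)^2}{4\pi[g]^2}\le(1+o(1))\frac{e_n(\theta)}{2\theta}.
\end{equation}
If $H<\frac34$, then (\ref{point}) shows that $\|gf\|_2=(1+o(1))[g]$ uniformly on $\mathcal P$, and Lemma \ref{extremal} applies. If $H\ge\frac34$, write $g=g(0)+p$ with $p\in\mathcal P_0$. By (\ref{point0}) and $[1]\to\infty$, we have uniformly
\[
[g]^2\ge(1-o(1))\big(g(0)^2[1]^2+\|pf\|_2^2\big).
\]
By Lemma \ref{extremal} and the Cauchy-Schwarz inequality, the supremum in (\ref{linear}) is at most
\[
(1+o(1))\left(\frac{e_H(\theta L_n)}{2\theta}+\frac{(\int\dot f)^2}{4\pi[1]^2}\right).
\]
The last term tends to $0$ if $H>\frac34$. If $H=\frac34$, then $(\int\dot f)^2=\frac92\pi^2c_H^2\theta^{-5}$, so that term is equivalent to $9\pi/(16\theta\log T)$. This proves (\ref{linear}).

Let $\Lambda_1$ be the Frobenius projection of $\Pi\Lambda$ on $A(\mathcal P)$, and put $R=\Pi\Lambda-\Lambda_1$. By (\ref{norms}), (\ref{pair}) and (\ref{linear}),
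\begin{equation}\label{L1}
\frac12\|\Lambda_1\|_F^2\le\frac{1+o(1)}{1-\alpha}\,\frac{Te_n(\theta)}{2\theta}.
\end{equation}

\medskip\noindent{\it Step 4: verification of (\ref{rho}).}
Choose a basis $g_0,\dots,g_k$ of $\mathcal P$ such that $g_1,\dots,g_k\in\mathcal P_0$ and the matrices $A_j=A(g_j)$ are orthonormal. The map $Uz(\lambda)=f_\Delta(\lambda)^{1/2}\mathbf v_\lambda^*\Sigma^{-1/2}z$ is an isometry from $\mathbb C^{n+1}$ into $L^2(\TT)$, and $\Sigma^{1/2}z=\int_\TT\mathbf v_\mu f_\Delta(\mu)^{1/2}Uz(\mu)d\mu$. Therefore
\[
A(g)=\Pi\,U^*\,W\,M_g\,U,
\]
where $M_g$ is multiplication by $g\sqrt{wf_\Delta}$, and $W$ is the integral operator on $L^2(\TT)$ with kernel $f_\Delta(\lambda)^{1/2}\beta(\mu-\lambda)w(\mu)^{-1/2}$.

We split this kernel at $|\lambda|=1/T$. For $|\lambda|>1/T$ we have $f_\Delta\lesssim T^{2H-1}w$. By (\ref{slow}), (\ref{beta}) and Young's inequality, this part has norm
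\[
\lesssim T^{H-1/2}\int_\TT|\beta(u)|(1+|u|)^{3/2}du\lesssim T^{H-1/2}\log T.
\]
The other part has squared Hilbert-Schmidt norm $\lesssim T^{2H-2}\int_\TT|\beta(u)|^2(1+|u|)^3du\lesssim T^{2H-1}$. Thus $\|W\|^2\lesssim T^{2H-1}\log^2T$.

By (\ref{norms}) and (\ref{point0}),
\[
\sum_{j=1}^kg_j(\lambda)^2=\sup_{p\in\mathcal P_0\setminus\{0\}}\frac{p(\lambda)^2}{\|A(p)\|_F^2}\lesssim\frac{\min(1,\lambda^4)}{Tw(\lambda)^2},
\]
so $\|\sum_{j\ge1}M_{g_j}^2\|\lesssim1/T$. Both norms in (\ref{rho}) are at most $\|W\|^2\|\sum_{j\ge1}M_{g_j}^2\|$. Hence (\ref{rho}) holds for large $n$ with
\[
\rho=CT^{2H-2}\log^2T.
\]
In particular, $\|A(p)\|\le\sqrt\rho\,\|A(p)\|_F$ for $p\in\mathcal P_0$.

\medskip\noindent{\it Step 5: the matrix $A_0$.}
Let $A(p)$ be the projection of $A(1)$ on $A(\mathcal P_0)$, so that $g_0=\pm(1-p)/\|A(1-p)\|_F$. By Step 2 and (\ref{point0}),
\[
T[p]^2\lesssim\|A(p)\|_F^2=\int pf\kappa\lesssim T[p],
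\]
whence $[p]\lesssim1$. Thus $[1-p]\ge[1]-C$. Also $[1-p]\gtrsim1$, by (\ref{point}) at $\lambda=0$. Together these give $\|A(1-p)\|_F\gtrsim\sqrt T[1]$. Further, $\|A(1)\|\le\Delta\sum_{|j|\le n}|r(j\Delta)|\lesssim T^{2H-1}$ and $\|A(p)\|\lesssim\sqrt{\rho T}\lesssim T^{2H-1}$. Using also (\ref{pair}), we get
\begin{equation}\label{A0}
\|A_0\|\lesssim\frac{T^{2H-3/2}}{[1]},\qquad|\langle\Lambda,A_0\rangle_F|\lesssim\frac{\sqrt T}{[1]}+\sqrt\ell.
\end{equation}
Since $\|A_0\|\le1$, it follows from (\ref{Lam}) and (\ref{one}) that, for every $H\in(\frac12,1)$,
\[
\|R\|\le\|\Lambda\|+|\langle\Lambda,A_0\rangle_F|\,\|A_0\|+\sqrt\rho\,\|\Lambda\|_F
\lesssim\frac{T^{2H-1}}{[1]^2}+T^{1/4}+T^{H-1/2}\log T\lesssim\frac{\sqrt T}{\log T}.
\]
As $\|R\|_F^2\lesssim T$, the quantity $\eta$ of Lemma \ref{field} satisfies $\eta^2\le2\rho\|R\|_F^2+2\|R\|^2\lesssim T/\log^2T$.

\medskip\noindent{\it Step 6: conclusion.}
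Let $u$ be the field of Lemma \ref{field}. It takes its values in the range of $\Pi$, so the derivative of $(\Sigma^{1/2}z)_j$ along $u$ vanishes for $j\in\mathcal E$. For $g\in\mathcal P$, the derivative of $z^\top\Sigma^{1/2}\mathsf T(g)\Sigma^{1/2}z$ along $u$ is $2\Delta^{-1}\langle u(z),A(g)z\rangle=0$. These functions generate $\mathcal G$. By (\ref{div}), $\delta(u)$ is orthogonal to every smooth compactly supported function of them, so $E[\delta(u)|\mathcal G]=0$. Lemmas \ref{field} and \ref{sing} now give
\[
\frac{\|E[\delta(R\zeta)|\mathcal G]\|_{L^2(\Omega)}}{\sqrt T}\lesssim
\Big((5es^2)^{1/(2\|A_0\|^2)}+s^{-4}\rho\log^2n\Big)^{1/4}+\frac{1}{s^2\log T}.
\]
By (\ref{A}), $\rho\log^2n\lesssim T^{H-1}$. If $H\le\frac34$, then $\|A_0\|^2\lesssim1/\log T$ by (\ref{A0}). Taking $s=\frac14$, for which $5es^2<1$, we see that the right-hand side is $O(1/\log T)$. If $H>\frac34$, use $\|A_0\|\le1$, let $n\to\infty$ and then $s\to0$: the left-hand side is $o(1)$. In all cases it is $o(\sqrt{e_n(\theta)})$.

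Finally, $\Lambda=(I-\Pi)\Lambda+\Lambda_1+R$, so
\[
\|E[\mathscr L_\theta|\mathcal G]\|_{L^2(\Omega)}\le\frac{\|(I-\Pi)\Lambda\|_F+\|\Lambda_1\|_F}{\sqrt2}+o\big(\sqrt{Te_n(\theta)}\big).
\]
We conclude by (\ref{Lam}) and (\ref{L1}), since $\alpha$ is arbitrary.
\end{proof}

\subsection{The minimax risk}

\begin{theorem}\label{main}
Let $H\in(\frac12,1)$, $x_0\in\R$ and $\theta_0>0$, and assume (\ref{A}). Put
\[
\varepsilon_n^2=\frac{2\theta_0}{T_n\,e_n(\theta_0)},
\]
with $e_n$ given by (\ref{eH}) and (\ref{en}). Then, for every $a>0$,
\begin{align}
\liminf_{n\to\infty}\ \inf_\tau\sup_{|\theta-\theta_0|\le a\varepsilon_n}E_\theta\min\left\{\frac{(\tau-\theta)^2}{\varepsilon_n^2},4a^2\right\}&\ge\frac1{1+\pi^2/a^2},\label{lower}\\
\limsup_{n\to\infty}\ \inf_\tau\sup_{|\theta-\theta_0|\le a\varepsilon_n}E_\theta\frac{(\tau-\theta)^2}{\varepsilon_n^2}&\le1.\label{upper}
\end{align}
The infima are over all measurable functions $\tau$ of $\mathbf S_{n,k_n}$, which may depend on $H$, $x_0$ and $\theta_0$.
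\end{theorem}

Letting $a\to\infty$ identifies $\varepsilon_n^2$ as the local asymptotic minimax risk. Formula (\ref{three}) then follows from Lemma \ref{values}.

\begin{proof}
Write $\Theta_n=[\theta_0-a\varepsilon_n,\theta_0+a\varepsilon_n]$.

\medskip\noindent{\it Lower bound.}
Projecting $\tau$ on $\Theta_n$ can only decrease the loss in (\ref{lower}). So we may assume that $\tau\in\Theta_n$, and the truncation is then inactive.

We first pass to the stationary process. Fix a smooth $\chi_2$ that vanishes on $(-\infty,-1]$ and equals $1$ on $[0,\infty)$. Put
\[
b_n(t)=e^{-\theta_0t}\big(1-\chi_2(t-\ell/2)\big),\qquad\widetilde X_t=Z_t+b_n(t)(x_0-Z_0).
\]
By (\ref{XZ}), $X_t-\widetilde X_t=(x_0-Z_0)h(t)$ for $t\ge0$, where $h(t)=\chi_2(t)(e^{-\theta t}-b_n(t))$. Since $h(0)=0$, the vector $\Sigma^{-1/2}\mathbf h$ is orthogonal to the direction of $\zeta$ that determines $Z_0$. Conditioning on $Z_0$, we see that the total variation distance between the laws of $(X_{t_j})_j$ and $(\widetilde X_{t_j})_j$ is at most $E|x_0-Z_0|\,|\Sigma^{-1/2}\mathbf h|$. By (\ref{CM}) this is $\lesssim\|h\|_2+\|h''\|_2$, which tends to $0$ uniformly on $\Theta_n$. The loss is bounded, so we may replace $X$ by $\widetilde X$. The function $b_n$ does not depend on $\theta$ and vanishes beyond $\ell/2$. Hence, for large $n$, $\tau$ becomes a $\mathcal G$-measurable function of $\mathbf Z$ that does not depend on $\theta$.

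We now use the argument of van Trees (see \cite{GL}). The density $\varpi(\theta)=(a\varepsilon_n)^{-1}\cos^2\frac{\pi(\theta-\theta_0)}{2a\varepsilon_n}$ on $\Theta_n$ has Fisher information $\pi^2/(a\varepsilon_n)^2$. Integration by parts in $\theta$ gives
\[
1=\int_{\Theta_n}E_\theta\Big[(\tau-\theta)\Big(E_\theta[\mathscr L_\theta|\mathcal G]+\frac{\varpi'(\theta)}{\varpi(\theta)}\Big)\Big]\varpi(\theta)d\theta.
\]
The score is centered. By the Cauchy-Schwarz inequality and Proposition \ref{info},
\[
1\le\Big(1+\frac{\pi^2}{a^2}+o(1)\Big)\sup_{\theta\in\Theta_n}E_\theta\frac{(\tau-\theta)^2}{\varepsilon_n^2},
\]
which proves (\ref{lower}).

\medskip\noindent{\it Upper bound.}
Passing to subsequences, we may assume that $L_n\to L\in[0,\infty)$. All limits below are taken along an arbitrary sequence $\theta\in\Theta_n$. Let $n'=n-k+1$ and, for $0\le j\le k$,
\[
V_j=\frac1{n'}\sum_{i=0}^{n'-1}(Y_i^j)^2,\qquad Y_i^0=X_{t_i},\qquad Y_i^j=\frac{X_{t_{i+j}}-X_{t_i}}{t_j}\quad(j\ge1).
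\]
Each $V_j$ is a function of $\mathbf S_{n,k}$. Denote by $\bar V_j$ and $\bar Y_i^j$ the same quantities computed from $Z$. Put $d_0=1$ and $d_j(\lambda)=(e^{i\lambda t_j}-1)/t_j$, so that $|d_j|\le|\lambda|$ for $j\ge1$. Then $E\bar V_j=m_j(\theta):=\int|d_j|^2f$, and $|m_j''|\lesssim1$.

For $j\ge1$, the covariance matrix of $(\sqrt\Delta\,\bar Y_i^j)_i$ has norm at most
\begin{equation}\label{bounded}
2\pi\sup_\TT|d_j|^2f_\Delta\lesssim1.
\end{equation}
By (\ref{XZ}), $Y_i^j=\bar Y_i^j+(x_0-Z_0)y_i$, with deterministic $|y_i|\lesssim e^{-\theta t_i}$. The Gaussian variable $\Delta\sum_iy_i\bar Y_i^j$ has bounded variance, by (\ref{bounded}) if $j\ge1$ and by Minkowski's inequality if $j=0$. Therefore
\begin{equation}\label{transient}
\|V_j-\bar V_j\|_{L^2(\Omega)}\lesssim1/T.
\end{equation}
Let $F=d_j\overline{d_l}f_\Delta1_\TT$. By Wick's formula and Parseval's identity,
\begin{equation}\label{cov}
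n'\Delta\Cov(\bar V_j,\bar V_l)=2\Delta\sum_{|p|<n'}\Big(1-\frac{|p|}{n'}\Big)\Big|\int e^{ip\Delta\lambda}F(\lambda)d\lambda\Big|^2\le4\pi\|F\|_2^2.
\end{equation}
If $F$ converges in $L^2(\R)$ to some $F_\infty$, then the left-hand side tends to $4\pi\|F_\infty\|_2^2$. Indeed, the operators sending $F$ to the step function $t\mapsto\int_\TT e^{i\lambda\Delta\lfloor t/\Delta\rfloor}F(\lambda)d\lambda$ have norm at most $\sqrt{2\pi}$. They converge to $F\mapsto\widehat F(-\,\cdot)$ on $C_c^\infty$, hence strongly on $L^2$.

Consider a combination $V=\sum b_jV_j$ with a bounded number of terms and bounded coefficients. Put $\bar V=\sum b_j\bar V_j$ and $m=\sum b_jm_j$, and suppose that $|m'(\theta_0)|\gtrsim1$. By (\ref{transient}), the estimator $\tau=\theta_0+(V-m(\theta_0))/m'(\theta_0)$ satisfies
\[
\|\tau-\theta\|_{L^2(\Omega)}\le\frac{\sqrt{\Var\bar V}}{|m'(\theta_0)|}+O(T^{-1}+\varepsilon_n^2).
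\]
The error term is $o(\varepsilon_n)$, so it remains to choose $V$.

\smallskip
(a) {\it The case $L>0$.} Take a nearly extremal $g$ in Lemma \ref{extremal}, at $\theta_0$. Approximate its measure weakly by finitely supported measures on $[0,L)$, with the same mass and bounded total variation. The approximants keep the value $g(0)$ and differ from it by $O(\min(1,\lambda^2))$, so they converge to $g$ in $L^2(f^2d\lambda)$. We may thus assume that
\[
g(\lambda)=b_0+\sum_{l=1}^{l_0}b_l\,|e^{i\lambda s_l}-1|^2/s_l^2,\qquad0<s_l<L,
\]
with $b_0=0$ if $H\ge\frac34$. For $V=b_0V_0+\sum_lb_lV_{\lfloor s_l/\Delta\rfloor}$, (\ref{alias}) and the convergence in (\ref{cov}) give $T\Var\bar V\to4\pi\|gf\|_2^2$, while $m'(\theta_0)\to\int g\dot f$. So the limit of $T\Var\bar V/m'(\theta_0)^2$ is as close to $2\theta_0/e_H(\theta_0L)$ as we wish.

\smallskip
(b) {\it The case $L=0$, $H\ne\frac34$.} If $H<\frac34$, take $V=V_0$; then $F\to f$ in $L^2$. If $H>\frac34$, take $V=V_1$; then $F\to\lambda^2f$ in $L^2$, because
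\begin{equation}\label{alias2}
\int_\TT\lambda^4(f_\Delta-f)^2d\lambda\lesssim\Delta^{4H-3}.
\end{equation}
In both cases (\ref{e0}) shows that $T\Var\bar V/m'(\theta_0)^2\to2\theta_0/e_H(0)$.

\smallskip
(c) {\it The case $L=0$, $H=\frac34$.} Here $8\pi c_H^2=\frac9{16}$. The equality in (\ref{cov}) and (\ref{spec}) give
\[
T\Var\bar V_0\le\big(\tfrac9{16}+o(1)\big)\theta_0^{-4}\log T.
\]
The inequality in (\ref{cov}), together with (\ref{alias2}) and $|d_k|\le\min(|\lambda|,2/L_n)$, gives
\[
T\Var\bar V_k\le\big(\tfrac9{16}+o(1)\big)\log(1/L_n),\qquad T\Cov(\bar V_0,\bar V_k)=O(1).
\]
Also $m_0'(\theta_0)^2=81\pi/(256\,\theta_0^5)$ and $m_k'(\theta_0)^2\to(\int\lambda^2\dot f)^2=9\pi/(256\,\theta_0)$. Up to factors $1+o(1)$, the variances of $\bar V_0/m_0'(\theta_0)$ and $\bar V_k/m_k'(\theta_0)$ are therefore at most
\[
\frac{16\,\theta_0\log T}{9\pi T}\qquad\text{and}\qquad\frac{16\,\theta_0\log(1/L_n)}{\pi T},
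\]
and their covariance is $O(1/T)=o(\varepsilon_n^2)$. Let $V$ be the convex combination of $V_0/m_0'(\theta_0)$ and $V_k/m_k'(\theta_0)$ with weights inversely proportional to these two bounds. Then $m'(\theta_0)=1$ and, by Lemma \ref{values}, $\Var\bar V\le(1+o(1))\varepsilon_n^2$. This completes the proof of (\ref{upper}).
\end{proof}

\subsection{Rate of convergence for $H>\frac34$}

Case (b) leads to an estimator that does not involve $\theta_0$. Let
\[
V=\frac1{n\Delta_n^2}\sum_{i=1}^n(X_{t_i}-X_{t_{i-1}})^2,\qquad
m(\theta)=\int_\R\frac{|e^{i\lambda\Delta_n}-1|^2}{\Delta_n^2}\,\frac{c_H|\lambda|^{1-2H}}{\theta^2+\lambda^2}d\lambda.
\]
The function $m$ is a decreasing bijection from $(0,\infty)$ onto $(0,\Delta_n^{2H-2})$. Define $\theta_n^*=m^{-1}(V)$ if $V$ belongs to this interval, and $\theta_n^*=0$ otherwise. As in \cite{E}, we normalize by a finite-sample variance:
\[
\lambda_n^*=\frac{|m'(\theta)|}{\sqrt{T_n\Var_\theta V}}.
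\]

\begin{theorem}\label{BE}
Let $H\in(\frac34,1)$ and $\theta>0$. If $\Delta_n\to0$ and $T_n\to\infty$, then there is a constant $c$, depending only on $x_0$, $\theta$ and $H$, such that for large $n$
\[
\sup_{z\in\R}\Big|P_\theta\big(\lambda_n^*\sqrt{T_n}(\theta_n^*-\theta)\le z\big)-P(N\le z)\Big|\le\frac c{\sqrt{T_n}},
\]
where $N\sim\mathcal N(0,1)$. Moreover,
\[
\sqrt{T_n}(\theta_n^*-\theta)\overset{\rm law}{\longrightarrow}\mathcal N\left(0,\frac{\theta(5-4H)\sin^2\pi H}{2(1-H)^2\cos2\pi H}\right).
\]
\end{theorem}

\begin{proof}
The estimates (\ref{bounded})--(\ref{alias2}) with $k=1$ use only $\Delta\to0$ and $T\to\infty$. By case (b) and (\ref{transient}), $T\Var V$ has a positive finite limit, $EV=m(\theta)+O(1/T)$, and $(\lambda_n^*)^2\to e_H(0)/(2\theta)$. So the second assertion follows from the first.

We have $TV=|\mathbf Y|^2$, where $\mathbf Y=(\sqrt\Delta\,Y_i^1)_i$ is Gaussian. By (\ref{XZ}) and (\ref{bounded}), its mean has bounded length and its covariance matrix has bounded norm. Diagonalizing that matrix writes $TV$ as a sum of independent squares of Gaussian variables. Each summand has bounded variance, hence a third absolute central moment at most a constant times its variance. The total variance is of order $T$. By the classical Berry-Ess\'een theorem, $(V-EV)/\sqrt{\Var V}$ is at Kolmogorov distance $O(T^{-1/2})$ from $N$.

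For $|z|\le T^{1/4}$ put $\theta_z=\theta+z/(\lambda_n^*\sqrt T)$. For large $n$, the events $\{\theta_n^*\le\theta_z\}$ and $\{V\ge m(\theta_z)\}$ coincide almost surely. Since $m''$ is bounded near $\theta$,
\[
\frac{m(\theta_z)-EV}{\sqrt{\Var V}}=-z+O\Big(\frac{1+z^2}{\sqrt T}\Big).
\]
The Gaussian density absorbs the factor $1+z^2$, which proves the bound for $|z|\le T^{1/4}$. For the other values of $z$ it follows by monotonicity.
\end{proof}

\begin{remark}
Under the first three conditions of (\ref{A}), the local minimax risk over functions of $\mathbf S_{n,k_n}$ reaches the efficient value $2\theta/T_n$ if and only if $k_n\Delta_n\to\infty$. Necessity follows from (\ref{lower}) along a subsequence, since $e_H<1$. Sufficiency follows from (\ref{upper}), since $\mathbf S_{n,k}$ determines $\mathbf S_{n,k'}$ for $k'\le k$ and $e_H(L)\to1$ as $L\to\infty$.
\end{remark}

\begin{remark}
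Take $k_n=1$ and $\Delta_n=n^{-\gamma}$ with $\gamma\in(0,1)$, so that (\ref{A}) holds. The best possible efficiency is about $0.92$ for $H=0.6$, $0.51$ for $H=0.7$ and $0.24$ for $H=0.9$. For $H=\frac34$ the local minimax risk is equivalent to
\[
\frac{9\gamma}{1+8\gamma}\cdot\frac{16\,\theta\log T_n}{9\pi T_n}.
\]
The second factor is the asymptotic variance of the moment estimator \cite{HNZ}. At this value of $H$, the sums in (\ref{LSE}) thus allow one to improve its constant, but not to remove its logarithm.
\end{remark}

\end{document}
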